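# A Short Proof of the Block Recursion for Pascal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we give a short proof of the main theorem of Potter and Duraiswami, a block recursion for multiplying a vector by the normalized lower triangular Pascal matrix. We check the recursion on the single vector $(1,z,\dots,z^{n-1})^\top$, where it reduces to the binomial theorem. The proof covers every partition of $n$ and uses neither induction nor a matrix factorization. The same calculation gives their multiway factorization and applies to the unnormalized Pascal and Bernstein matrices. We also recover the $O(n\log^2 n)$ operation count in exact arithmetic.

## 1 Introduction

In this note, we revisit the identity behind the fast Pascal matrix algorithms of Potter and Duraiswami [8, Theorem 3]. It says that each block of consecutive entries of a Pascal matrix-vector product can be obtained by applying a binomial filter and then a smaller Pascal matrix. They derive it from a multiway matrix factorization, which in turn rests on a factorization into bidiagonal matrices. We prove it directly from the definitions, treating each block independently of the others.

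Products of this kind occur in polynomial arithmetic [3, 6] and in the evaluation and subdivision of Bézier curves [2, 9]. They can be computed with $O(n\log n)$ exact operations [1], but the usual method is unstable in floating point. The block recursion is of interest because the algorithm it gives was accurate in the experiments of [8]. Our results concern exact arithmetic only.

The note is arranged as follows. The next section defines the matrices, and the third describes the existing proof and credits the ideas that we borrow. The fourth section contains the theorem and its proof, which depends only on the definitions. In the fifth, we extend the result to related matrices and count operations.

## 2 Notation

Rows and columns are numbered from zero, and $\binom{m}{j}=0$ unless $0\le j\le m$. We write $e_j$ for the standard basis vectors and $x_{[c]}$ for the vector formed by the first $c$ entries of $x$. The latter is denoted $x_{1:c}$ in [8].

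**Definition 1.** The *normalized Pascal matrix* $Q_n\in\mathbb R^{n\times n}$ and, for $0\le m\le n$, the *binomial filter matrix* $B_{n,m}\in\mathbb R^{(n-m)\times n}$ have entries:

$$
(Q_n)_{rj}=2^{-r}\binom{r}{j},\qquad (B_{n,m})_{rj}=2^{-m}\binom{m}{j-r}.
$$

In particular, $B_{n,0}=I_n$, and $B_{n,n}$ has no rows. For an indeterminate $z$, we set:

$$
v_n(z)=(1,z,\dots,z^{n-1})^\top .
$$

## 3 Prior Art

### 3.1 The Proof by Factorization

The only proof of the multiway recursion that we know in the literature has three stages.

1. Bezerra and Sacht [2, §2.1] factor the Pascal matrix into bidiagonal matrices by induction. From this they deduce a factorization with two blocks.
2. Potter and Duraiswami iterate the two-block factorization to obtain one with $k$ blocks [8, Lemma 1].
3. They obtain the recursion by a further induction on $k$, in which products of filter matrices are merged and the partition is relabeled [8, Theorem 3].

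Our proof uses none of these stages, and it needs no rule for multiplying two filter matrices.

### 3.2 Related Ideas

The ingredients of our proof are classical. Testing a Pascal matrix identity on the vector $(1,z,z^2,\dots)^\top$ is a device used by Edelman and Strang [5] in one of their proofs of the triangular factorization of the symmetric Pascal matrix. Entry by entry, the recursion is Vandermonde's convolution identity. We do not invoke that identity, but our calculation is a vector form of its usual proof by generating functions.

The recursion also has two close relatives. In computer algebra, the divide-and-conquer Taylor shift [6] splits a polynomial as $f=f_0+z^mf_1$ and uses:

$$
f(z+1)=f_0(z+1)+(z+1)^mf_1(z+1).
$$

Up to normalization, this is the transpose of the two-block recursion; see [3] for transposed shifts and compositions. In geometric design, the recursion corresponds to stopping De Casteljau's algorithm at an intermediate column of its table and restarting from there. The closed form of that table is recalled in [9, §2], and Gravesen [7] develops the basic theory of Bézier curves by treating one step of the algorithm as an operator.

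Our contribution is the observation that the test vector of [5] settles the full multiway statement at once, with no table or auxiliary operator.

## 4 The Block Recursion

In this section, $n=n_1+\dots+n_k$ is any partition of $n$ into positive integers, with partial sums $c_0=0$ and $c_i=n_1+\dots+n_i$. Since $B_{c_1,0}$ is the identity, the following statement is exactly [8, Theorem 3].

**Theorem 1 (Main theorem).** *For every $x\in\mathbb R^n$:*

$$
Q_nx=\begin{pmatrix}
Q_{n_1}B_{c_1,c_0}\,x_{[c_1]}\\
Q_{n_2}B_{c_2,c_1}\,x_{[c_2]}\\
\vdots\\
Q_{n_k}B_{c_k,c_{k-1}}\,x_{[c_k]}
\end{pmatrix}.
$$

*Proof.* Both sides are linear in $x$. It is therefore enough to take $x=v_n(z)=\sum_j z^je_j$, since comparing coefficients of $z^j$ then gives the identity for each $x=e_j$.

Put $w=(1+z)/2$. By the binomial theorem, entry $r$ of $Q_\ell v_\ell(z)$ is $w^r$, and entry $r$ of $B_{\ell,m}v_\ell(z)$ is $z^rw^m$. That is, for $0\le m\le\ell$:

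$$
Q_\ell\,v_\ell(z)=v_\ell(w),\qquad B_{\ell,m}\,v_\ell(z)=w^m\,v_{\ell-m}(z). \tag{1}
$$

Since $x_{[c_i]}=v_{c_i}(z)$, the $i$th block on the right-hand side of the theorem is:

$$
Q_{n_i}B_{c_i,c_{i-1}}v_{c_i}(z)
=w^{c_{i-1}}\,Q_{n_i}v_{n_i}(z)
=(w^{c_{i-1}},w^{c_{i-1}+1},\dots,w^{c_i-1})^\top .
$$

Stacking these blocks gives $v_n(w)$, which is $Q_nv_n(z)$. ∎

**Example 1.** For the partition $10=3+2+3+2$ illustrated in [8], the theorem amounts to grouping the powers of $w$:

$$
v_{10}(w)^\top=\big(\,(1,w,w^2),\ \ w^3(1,w),\ \ w^5(1,w,w^2),\ \ w^8(1,w)\,\big).
$$

In each group, the filter supplies the leading power and the smaller Pascal matrix supplies the vector.

The multiway factorization [8, Lemma 1] played no part in this proof, but it too can be read off from (1).

**Corollary 1.** *We have $Q_n=L_k\cdots L_1$, where:*

$$
L_i=\begin{pmatrix}I_{c_{i-1}}&0\\0&K_i\end{pmatrix},\qquad
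K_i=\begin{pmatrix}\big(\,Q_{n_i}\ \ \ 0_{n_i\times(n-c_i)}\big)\\ B_{n-c_{i-1},\,n_i}\end{pmatrix}.
$$

*Proof.* Let $y_c$ be the vector obtained by stacking $v_c(w)$ on top of $w^cv_{n-c}(z)$. By (1), $L_i\,y_{c_{i-1}}=y_{c_i}$. Hence $L_k\cdots L_1$ sends $y_0=v_n(z)$ to $y_n=v_n(w)$, as does $Q_n$. Comparing coefficients of $z^j$ shows that the two matrices have the same columns. ∎

## 5 Related Matrices and Operation Counts

The proofs above use the definitions only through (1), so they apply to a larger family of matrices.

**Definition 2.** For $a,b\in\mathbb R$, let $Q_n^{(a,b)}\in\mathbb R^{n\times n}$ and $B_{n,m}^{(a,b)}\in\mathbb R^{(n-m)\times n}$ be the matrices whose $(r,j)$ entries are the coefficients of $z^j$ in $(a+bz)^r$ and $z^r(a+bz)^m$, respectively.

These matrices satisfy (1) with $w=a+bz$. Thus Theorem 1 and Corollary 1 hold for them with the same proofs. The choices $(a,b)=(\tfrac12,\tfrac12)$, $(1,1)$ and $(1-t,t)$ give the normalized Pascal, unnormalized Pascal and Bernstein matrices.

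**Note 1 (inverses).** If $b\ne0$, then $Q_n^{(-a/b,\,1/b)}$ sends $v_n(a+bz)$ back to $v_n(z)$. It is therefore the inverse of $Q_n^{(a,b)}$, so the inverse belongs to the same family and obeys the same recursion.

We finish with the operation count obtained in [8]. We use the standard fact that the fast Fourier transform convolves two vectors of length at most $n$ in $O(n\log n)$ exact complex operations, given the required roots of unity [4, Chapter 30].

**Corollary 2.** *In exact arithmetic, the two-block recursion multiplies a vector by $Q_n^{(a,b)}$ or its transpose in $O(n\log^2n)$ operations. If $b\neq0$, the same holds for the inverse and its transpose.*

*Proof.* We drop the superscripts. For $n=1$ there is nothing to compute. For $n>1$, let $m=\lfloor n/2\rfloor$, and split $y\in\mathbb R^n$ into its first $m$ entries $y'$ and its remaining entries $y''$. Theorem 1 with $k=2$ and its transpose give:

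$$
Q_nx=\begin{pmatrix}Q_m\,x_{[m]}\\ Q_{n-m}B_{n,m}\,x\end{pmatrix},\qquad
Q_n^\top y=\begin{pmatrix}Q_m^\top y'\\0\end{pmatrix}+B_{n,m}^\top Q_{n-m}^\top\,y''.
$$

Let $h$ be the coefficient vector of $(a+bz)^m$. It can be formed in $O(m)$ operations from the powers of $a$ and $b$ and the relation $\binom{m}{j+1}=\binom mj\frac{m-j}{j+1}$. Multiplication by $B_{n,m}^\top$ is convolution with $h$. The vector $B_{n,m}x$ consists of entries $m,\dots,n-1$ of the convolution of $x$ with the reversal of $h$. Each formula thus requires two recursive calls and $O(n\log n)$ further operations.

The recursion has $O(\log n)$ levels, and the problem sizes on each level sum to at most $n$. The total is $O(n\log^2n)$. Note 1 gives the claim for inverses. ∎

## 6 Conclusion

In this note, we proved the block recursion of Potter and Duraiswami for arbitrary partitions by evaluating both sides on one geometric vector. On that vector, a Pascal matrix changes the ratio and a binomial filter changes the leading factor, and the recursion follows from these two facts. The same facts give the multiway factorization and the versions for Bernstein matrices and for inverses, where these exist. We have not addressed rounding errors, or the question raised in [8] of a stable $O(n\log n)$ algorithm.
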